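# A Short Proof of the Duffy–Helmbold Bound for Boosting in Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duffy and Helmbold proved that gradient descent on a two-sided exponential potential turns a base learner with a small edge into one that approximates a real-valued target uniformly on most of the domain. We give a short proof of this theorem for their unmodified algorithm. A one-line inequality replaces the three technical lemmas behind their progress bound. A direct counting argument replaces their use of covering numbers and the fat-shattering dimension, so that the only results we quote are Hoeffding's inequality and Sauer's lemma. We obtain the same iteration bounds, a bound on the coefficients that is three times smaller, and a sample size with explicit constants that is quadratic rather than quartic in the coefficient bound, up to logarithmic factors.

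**Keywords:** boosting, regression, exponential potential, approximate interpolation

## 1. Introduction

A learner is shown the values $y_i=g(x_i)$ of an unknown function $g:X\to[-B,B]$ at $m$ points drawn independently from a distribution $\mu$. Its task is to find a function that lies within a given tolerance of $g$ outside a set of small probability. A leveraging algorithm builds such a *master function* $F=\sum_t\alpha_tf_t$ one term at a time. Each $f_t$ comes from a base learner, and need only be slightly correlated with the signs of the current errors.

Duffy and Helmbold (2002) solved this problem with the algorithm ExpLev and its staged version ExpIterLev. Their analysis culminates in a PAC-style guarantee for ExpIterLev (their Theorem 4.13), which rests on three theorems about performance on the sample (their Theorems 4.10–4.12). In this paper we prove all four. We do not discuss their separate algorithms for the squared error.

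The original proof is long in two places, and we shorten both. The first is showing that the gradient of the potential is large compared with the potential. We get this by summing an inequality that holds for each example separately. The second is the passage from the sample to the domain. Here we estimate the expectation of a single random variable from above and from below.

Our notation is as follows. The sample is $S=(x_1,\dots,x_m)$, and the residuals of $F$ are $r_i=y_i-F(x_i)$. Base functions come from a class $\mathcal F$ of maps $X\to[-1,1]$. As in the original analysis, $m\ge3$ and $\mathcal F$ contains the zero function. We put $\operatorname{sgn}(u)=1$ for $u\ge0$ and $\operatorname{sgn}(u)=-1$ otherwise, and we make the usual measurability assumptions.

Section 2 reviews earlier arguments and identifies what we take from them. Section 3 recalls the algorithms and states the theorem. The proofs are in Section 4, and Section 5 concludes.

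## 2. Relation to other work

### 2.1. Classification

Bounding an exponential by a chord and then tracking a potential is the method of Freund and Schapire (1997) and Schapire and Singer (1999). Telgarsky (2012) derives geometric convergence from weak learnability for a broad family of classification losses.

Our generalization argument combines two classical devices. One is the double sample (Vapnik & Chervonenkis, 1971; Blumer et al., 1989). The other is Maurey's replacement of a convex combination by a short random average (Pisier, 1981), which Schapire et al. (1998) and Breiman (1999) applied to voting classifiers.

We use the second sample through a moment rather than a tail bound. Høgsgaard (2026) and Hanneke and Kontorovich (2026) do something similar, using the probability that every point of a small second sample is misclassified. Høgsgaard's bound for binary voters has fewer logarithmic factors than ours, but it calls on the sharp Rademacher bound for VC classes, which we do not need.

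### 2.2. Regression

The closest work is that of Duffy and Helmbold (2002), and we know of no later proof of their theorem. They first identify the residual vector of given potential whose gradient is smallest (their Lemma 4.8). This requires merging coordinates and proving a two-variable inequality by cases (Lemma A.1). They then bound the progress at that vector by two monotonicity computations (Lemma 4.9). Inequality (5) below has the same content as their Lemma 4.8, but we prove it directly and read off the progress bound. The chord estimate and the summation over stages follow their paper.

For generalization they chain four theorems of Anthony and Bartlett (1999). These lead from the pseudo-dimension to covering numbers of $\mathcal F$, then to covering numbers of its linear combinations, then to the fat-shattering dimension, and finally to approximate interpolation. Lemma 4.4 replaces the whole chain.

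Hanneke, Kontorovich, and Sadigurschi (2018) prove another approximate interpolation bound, using a double sample and an entropy estimate of Mendelson and Vershynin. Their boosting algorithm takes medians and has a different weak learning assumption. Dekel, Shalev-Shwartz, and Singer (2005) study symmetrized exponential and logistic losses with other update rules.

## 3. Methodology and algorithms

For a scale $s>0$, define

$$
P=\sum_{i=1}^m\bigl(2\cosh(sr_i)-2\bigr),\qquad Q=P+2m,\qquad G=\sum_{i=1}^m2\,|\sinh(sr_i)|.
$$

Here $P$ is the potential and $sG$ is the one-norm of its gradient.

**ExpLev.** The inputs are an initial master function $F$, a tolerance $\eta>0$, and a cap $\epsilon_{\max}\in(0,1)$. Set $s=\ln(m)/\eta$. While some $|r_i|>\eta$, do the following (see Notes 1 and 2).

1. Call the base learner with labels $\operatorname{sgn}(r_i)$ and weights $D_i=2|\sinh(sr_i)|/G$. The *edge* of the returned $f\in\mathcal F$ is
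$$
\epsilon=\sum_iD_i\operatorname{sgn}(r_i)f(x_i)=\frac1G\sum_i2\sinh(sr_i)f(x_i).\tag{1}
$$
2. Let $\hat\epsilon=\min(\epsilon,\epsilon_{\max})$, and replace $F$ by $F+\alpha f$, where
$$
\tanh(s\alpha)=\hat\epsilon\,G/Q.\tag{2}
$$

Solving (2) gives $\alpha=\frac1{2s}\ln\frac{Q+\hat\epsilon G}{Q-\hat\epsilon G}$, which is the original step size.

**ExpIterLev.** The inputs are $\eta$, $\epsilon_{\max}$, and a ratio $z>1$. Start from $F=0$ and let $b=\max_i|y_i|$. For $j=1,2,\dots$, as long as some $|r_i|>\eta$, run ExpLev from the current $F$ with tolerance $\eta_j=b/z^j$.

When all edges are at least $\epsilon_{\min}$, where $0<\epsilon_{\min}\le\epsilon_{\max}$, we write

$$
L=\ln\frac{1+\epsilon_{\max}}{1-\epsilon_{\max}}=2\operatorname{artanh}\epsilon_{\max},
\qquad
K=\frac{z+2}{z-1}\cdot\frac{3BL}{\epsilon_{\min}^2}.
$$

**Definition 3.1.** The *pseudo-dimension* of $\mathcal F$ is the largest $q$ for which there are points $\xi_1,\dots,\xi_q\in X$ and reals $t_1,\dots,t_q$ such that $(\operatorname{sgn}(f(\xi_i)-t_i))_{i\le q}$ takes all $2^q$ values as $f$ ranges over $\mathcal F$.

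Since $0\in\mathcal F$, we have $q\ge1$ unless $\mathcal F=\{0\}$, in which case no function has a positive edge. We can now state the result to be proved.

**Theorem 3.2** (Duffy & Helmbold, 2002, Theorem 4.13). *Suppose that $g$ maps $X$ to $[-B,B]$, that $\mathcal F$ has finite pseudo-dimension $q\ge1$, and that all edges are at least $\epsilon_{\min}>0$. There is a $c>0$ such that the following holds for all $\rho,\delta\in(0,1)$, $\eta,\gamma>0$, $z>1$ and $\epsilon_{\max}\in[\epsilon_{\min},1)$. Let*

$$
W_0=\frac c\rho\left(\ln\frac1\delta+\Bigl\lceil\frac{K^4}{\gamma^2}\Bigr\rceil\,q\,\ln^2\frac{K\lceil K^4/\gamma^2\rceil q}{\gamma\rho}\right).
$$

*If $m\ge3W_0\ln^2W_0$, then with probability at least $1-\delta$ the output $F$ of ExpIterLev satisfies*

$$
\mu\{x:|F(x)-g(x)|<\eta+\gamma\}>1-\rho.\tag{3}
$$

*The number of calls to the base learner is zero if $\eta\ge B$, and otherwise is at most*

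$$
\left\lceil\frac{z\ln m+1}{\epsilon_{\min}^2/6}\right\rceil\left\lceil\frac{\ln(B/\eta)}{\ln z}\right\rceil.\tag{4}
$$

We deduce this from the sharper Theorem 4.5, which allows $c=13$ whenever $K\ge1$.

## 4. Proofs of main results

We treat one iteration, then one run of ExpLev, then the sequence of stages, and finally the generalization error.

### 4.1. Performance of ExpLev

The ratio $\kappa=G^2/(PQ)$ controls both the progress of an iteration and the length of its step. The first theorem holds for every scale $s>0$.

**Theorem 4.1.** *Suppose an iteration starts with $P\ge m+\frac1m-2$ and has a positive edge. Then $\kappa\ge\frac13$, and the new potential $P'$ and the step $\alpha$ satisfy*

$$
P'\le\Bigl(1-\frac{\kappa\hat\epsilon^2}2\Bigr)P\le\Bigl(1-\frac{\hat\epsilon^2}6\Bigr)P,
\qquad
0<s\alpha<\min(1,\kappa)\operatorname{artanh}\hat\epsilon.
$$

**Proof:** Let $p_i=2\cosh(sr_i)-2$. Since $0\le p_i\le P$,

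$$
4\sinh^2(sr_i)=p_i^2+4p_i\ge p_i^2\,(1+4/P).
$$

Taking square roots and summing over $i$ gives

$$
G^2\ge P(P+4).\tag{5}
$$

Hence $\kappa\ge(P+4)/(P+2m)$, which is at least $\frac13$ because $P\ge m-6$.

Put $a=s\alpha$, which is positive by (2). On $[-1,1]$ the convex function $v\mapsto\cosh(u-av)$ lies below its chord:

$$
\cosh(u-av)\le\cosh u\cosh a-v\sinh u\sinh a.
$$

Apply this with $u=sr_i$ and $v=f(x_i)$, and sum. By (1) and (2) we have $\epsilon G\ge\hat\epsilon G=Q\tanh a$, so

$$
P'+2m\le Q\cosh a-\epsilon G\sinh a\le\frac Q{\cosh a}=\sqrt{Q^2-\hat\epsilon^2G^2}\le Q-\frac{\hat\epsilon^2G^2}{2Q}.
$$

Subtracting $2m$ gives the bound on $P'$.

Finally, $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at $0$, and $G<Q$. Thus (2) gives $a\le(G/Q)\operatorname{artanh}\hat\epsilon$. Since $G>P$ by (5), we have $G/Q<\min(1,\kappa)$. □

A bound on the sum of the $\kappa$'s now gives both the running time and the size of the coefficients.

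**Theorem 4.2.** *Suppose the initial residuals lie in $[-B,B]$ and all edges are at least $\epsilon_{\min}$, where $0<\epsilon_{\min}\le\epsilon_{\max}$. Then ExpLev stops, with every $|r_i|\le\eta$, after $T$ iterations, where*

$$
T\le\left\lceil\frac{(B/\eta)\ln m+1}{\epsilon_{\min}^2/6}\right\rceil
\qquad\text{and}\qquad
\sum_{t=1}^T\alpha_t\le\frac{(B+2\eta)L}{\epsilon_{\min}^2}.
$$

**Proof:** A residual of magnitude at least $\eta$ contributes at least $m+\frac1m-2$ to $P$, so Theorem 4.1 applies to every iteration performed. Also $m+\frac1m-2=m(1-\frac1m)^2>m/e$ for $m\ge3$. The initial potential is at most $me^{sB}$. Therefore, if iteration $T$ is performed,

$$
\frac me<me^{sB}\exp\Bigl(-\frac{\epsilon_{\min}^2}2\sum_{t<T}\kappa_t\Bigr),
\qquad\text{that is,}\qquad
\sum_{t<T}\kappa_t<\frac{2(sB+1)}{\epsilon_{\min}^2}.
$$

As each $\kappa_t\ge\frac13$, we get $T-1<6(sB+1)/\epsilon_{\min}^2$, which is the first claim. For the second, the step bound of Theorem 4.1 and $1/s<\eta$ give

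$$
\sum_{t=1}^T\alpha_t\le\frac L{2s}\Bigl(1+\sum_{t<T}\kappa_t\Bigr)\le\frac L{\epsilon_{\min}^2}\Bigl(B+\frac3{2s}\Bigr)\le\frac{(B+2\eta)L}{\epsilon_{\min}^2}.\qquad\square
$$

### 4.2. Performance of ExpIterLev

**Theorem 4.3.** *Suppose each $y_i\in[-B,B]$ and all edges are at least $\epsilon_{\min}$, where $0<\epsilon_{\min}\le\epsilon_{\max}$. Then ExpIterLev stops with every $|r_i|\le\eta$ and $\sum_t\alpha_t\le K/3$. It makes no calls to the base learner if $\eta\ge B$, and at most the number (4) otherwise.*

**Proof:** No stage is run if $\eta\ge B$. Otherwise, since $\eta_j\le B/z^j$, there are at most $\lceil\ln(B/\eta)/\ln z\rceil$ stages. Stage $j$ begins with residuals of magnitude at most $z\eta_j$. By Theorem 4.2 it makes at most $\lceil6(z\ln m+1)/\epsilon_{\min}^2\rceil$ calls, and its coefficients sum to at most $(z+2)\eta_jL/\epsilon_{\min}^2$. It remains to note that $\sum_j\eta_j\le B/(z-1)$. □

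For the generalization error we use two textbook facts.

* **Hoeffding's inequality** (Hoeffding, 1963). If $Y$ is the average of $N$ independent random variables with values in $[-A,A]$, then $\Pr(|Y-\mathbf EY|\ge t)\le2e^{-Nt^2/(2A^2)}$ for $t>0$.
* **Sauer's lemma** (Sauer, 1972). A class of binary functions of VC dimension at most $q$ has at most $(n+1)^q$ restrictions to any $n$ points.

By Definition 3.1, Sauer's lemma applies to $\{\operatorname{sgn}(f-\theta):f\in\mathcal F\}$ for each *fixed* real $\theta$.

**Lemma 4.4.** *Let $A,\eta,\gamma>0$ and $\rho\in(0,1)$, and let $N\ge8(A/\gamma)^2\ln(8m)$ be an integer. Call $S$ bad if some finite sum $F=\sum_t\alpha_tf_t$, with $f_t\in\mathcal F$, $\alpha_t\ge0$ and $\sum_t\alpha_t\le A$, satisfies $|F-g|\le\eta$ on $S$ but violates (3). Then*

$$
\Pr(S\text{ is bad})\le2\,(2m+1)^{qN}(1+\rho)^{-m}.
$$

**Proof:** Independently of $S$ and of each other, draw a second sample $S'=(x_1',\dots,x_m')$ and thresholds $\theta_1,\dots,\theta_N$ uniform on $[-1,1]$. Let $V$ be the set of functions

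$$
v=\frac AN\sum_{j=1}^N\operatorname{sgn}(h_j-\theta_j),\qquad h_1,\dots,h_N\in\mathcal F.\tag{6}
$$

Let $e_v$ be the indicator of the set where $|v-g|\ge\eta+\gamma/2$, and define

$$
Z=\max_{v\in V}\ \prod_{i=1}^m\bigl(1-e_v(x_i)\bigr)\bigl(1+e_v(x_i')\bigr).
$$

The lemma follows from the two inequalities

$$
\tfrac12(1+\rho)^m\Pr(S\text{ is bad})\le\mathbf EZ\le(2m+1)^{qN}.
$$

*Upper bound.* Exchange $x_i$ and $x_i'$ with probability $\frac12$, independently for each $i$. This does not change the distribution of $Z$. Fix the points and thresholds, so that only the exchanges are random. For a given $v$ the $m$ factors are independent and nonnegative, and the $i$th has mean $1-e_v(x_i)e_v(x_i')\le1$. So each product has mean at most $1$. By Sauer's lemma, applied to each summand in (6), $V$ has at most $(2m+1)^{qN}$ restrictions to the $2m$ points. Bounding the maximum by the sum over these restrictions gives the upper bound.

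*Lower bound.* Fix a bad $S$ and a function $F$ witnessing this. The set $U=\{x:|F(x)-g(x)|\ge\eta+\gamma\}$ then has $\mu(U)\ge\rho$. Fix $S'$ as well.

Draw $h_1,\dots,h_N$ independently of each other and of the thresholds, choosing $f_t$ with probability $\alpha_t/A$ and the zero function with the remaining probability. For $u\in[-1,1]$ we have $\mathbf E\operatorname{sgn}(u-\theta_j)=u$. At each $x$, the function (6) is therefore an average of $N$ independent variables in $[-A,A]$ with mean $F(x)$, and

$$
\Pr\bigl(|v(x)-F(x)|\ge\gamma/2\bigr)\le2e^{-N\gamma^2/(8A^2)}\le\frac1{4m}.
$$

So with probability at least $\frac12$ we have $|v-F|<\gamma/2$ at all $2m$ points. In that event $e_v(x_i)=0$ for every $i$, and $e_v(x_i')=1$ whenever $x_i'\in U$. Since $Z$ is nonnegative and does not depend on the drawn $h_j$,

$$
\mathbf E[Z\mid S,S']\ge\tfrac12\prod_{i=1}^m\bigl(1+\mathbf 1_U(x_i')\bigr).
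$$

Averaging over $S'$ gives $\mathbf E[Z\mid S]\ge\frac12(1+\rho)^m$ for every bad $S$, and the lower bound follows. □

**Theorem 4.5.** *Under the hypotheses of Theorem 3.2, its conclusions hold whenever $m\ge3W\ln^2W$, where*

$$
W=\frac6\rho\left(\ln\frac1\delta+\frac{qK^2}{\gamma^2}\right).
$$

**Proof:** Theorem 4.3 bounds the number of calls. Since $L\ge2\epsilon_{\max}\ge2\epsilon_{\min}^2$, we have $K>6B$, and so $|F-g|\le K/3+B<K/2$ on all of $X$. Thus (3) holds for every sample if $\gamma\ge K/2$.

Assume now that $K/\gamma>2$, so that $W\ge24$, and write $\ell=\ln(8m)>3$. By Theorem 4.3 we may apply Lemma 4.4 with $A=K/3$ and

$$
N=\bigl\lceil\tfrac89(K/\gamma)^2\ell\bigr\rceil\le(K/\gamma)^2\ell,
$$

where the inequality holds because $(K/\gamma)^2\ell\ge9$. Using $2(2m+1)^{qN}\le(8m)^{qN}$ and $1+\rho\ge e^{\rho/2}$, we find that (3) fails with probability at most

$$
\exp\bigl(q(K/\gamma)^2\ell^2-\rho m/2\bigr).\tag{7}
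$$

The function $u/\ln^2(8u)$ increases for $u\ge1$. At $u=3W\ln^2W$ it is at least $W/3$, since there $8u\le W^3$. Hence $m\ge W\ell^2/3$, which says that

$$
\rho m/2\ge\ell^2\bigl(\ln(1/\delta)+q(K/\gamma)^2\bigr).
$$

So (7) is at most $\delta$. □

**Proof of Theorem 3.2:** As just shown, we may assume $K/\gamma>2$. The squared logarithm in $W_0$ then exceeds $\ln^22>6/13$. Consequently $W_0\ge W\ge24$ for any $c\ge13\max(1,K^{-2})$, and Theorem 4.5 applies. Since $K>B$, the choice $c=13\max(1,B^{-2})$ serves for all values of the other parameters. □

This completes the proof. The following remark concerns only the constant.

*Remark 4.6.* As in the original statement, $c$ is chosen after $B$. Our $c$ is absolute when $K\ge1$, which is the range covered by Duffy and Helmbold's Lemma A.2. No absolute constant works for all $B$, because $K^4/\gamma^2$ depends on the unit in which the labels are measured.

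To see this we use the familiar Hadamard example (cf. Alon et al., 2021). Let $\mu$ be uniform on $n$ points, and let $\mathcal F$ consist of zero and the rows of an $n\times n$ Hadamard matrix together with their negatives. Then $q=O(\ln n)$. For signed weights $w$ with $\|w\|_1=1$, Parseval's identity provides an $f\in\mathcal F$ with edge at least $\|w\|_2\ge n^{-1/2}$. Take $\epsilon_{\min}=n^{-1/2}$, $\epsilon_{\max}=\frac12$, $z=2$, $\eta=\gamma=B/2$ and $\rho=\delta=\frac1{10}$. Then $K/\gamma=O(n)$, and $\lceil K^4/\gamma^2\rceil=1$ once $B$ is small enough, so a fixed $c$ would allow $m=o(n)$. Now choose $g$ uniformly from $\{-B,B\}^n$. At each unseen point, $|F-g|\ge B$ with probability at least $\frac12$. The expected measure of the error set is thus at least $\frac12(1-m/n)$, which exceeds $\rho+\delta$ for large $n$, a contradiction.

The quantity $W$ in Theorem 4.5 does not depend on the unit and needs no such qualification.

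## 5. Conclusions

The guarantee for ExpIterLev rests on two elementary facts. The inequality $G^2\ge P(P+4)$ forces the potential down geometrically as long as any residual exceeds the tolerance. On a finite set of points, a combination with small coefficients is close to a short average of thresholded base functions, and there are few such averages. We have not tried to optimize the logarithmic factors in the sample size.

## Notes

1. The original loops stop when every $|r_i|\le\eta$, although the original Theorems 4.11 and 4.12 are written with a strict inequality. If the loops also continue on ties, our proofs give the strict inequality with the same bounds (for ExpIterLev, when $\eta<B$). Conclusion (3) is strict in either case. The original loops may also stop for lack of progress. As in the original analysis, this option is not used when the edges are bounded below.
2. A cap $\epsilon_{\max}\ge1$ has no effect and gives no finite value of $L$. The bounds on the potential and on the number of iterations remain valid, with the same proofs.

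## References

Alon, N., Gonen, A., Hazan, E., & Moran, S. (2021). Boosting simple learners. In *Proc. 53rd ACM Symposium on Theory of Computing*.

Anthony, M., & Bartlett, P. L. (1999). *Neural network learning: Theoretical foundations*. Cambridge University Press.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM, 36*, 929–965.

Breiman, L. (1999). Prediction games and arcing algorithms. *Neural Computation, 11*, 1493–1517.

Dekel, O., Shalev-Shwartz, S., & Singer, Y. (2005). Smooth ε-insensitive regression by loss symmetrization. *Journal of Machine Learning Research, 6*, 711–741.

Duffy, N., & Helmbold, D. (2002). Boosting methods for regression. *Machine Learning, 47*, 153–200.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences, 55*, 119–139.

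Hanneke, S., & Kontorovich, A. (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

Hanneke, S., Kontorovich, A., & Sadigurschi, M. (2018). Sample compression for real-valued learners. arXiv:1805.08254.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Høgsgaard, M. M. (2026). Tight generalization bound for AdaBoost. arXiv:2607.26838.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A, 13*, 145–147.

Schapire, R. E., Freund, Y., Bartlett, P., & Lee, W. S. (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *The Annals of Statistics, 26*, 1651–1686.

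Schapire, R. E., & Singer, Y. (1999). Improved boosting algorithms using confidence-rated predictions. *Machine Learning, 37*, 297–336.

Telgarsky, M. (2012). A primal-dual convergence analysis of boosting. *Journal of Machine Learning Research, 13*, 561–606.

Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications, 16*, 264–280.
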